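# Quand la régression par intersection de voisinages k-NN est-elle convergente ?

Claude

*Autonomous unpublished manuscript*

*When is regression by intersecting nearest-neighbour sets consistent?*

**Résumé.** L'estimateur spatial à double voisinage moyenne les réponses des observations voisines de la cible à la fois par le site et par la covariable. Nous l'étudions pour un nombre fixé de blocs de variables, avec des poids comparables et $o(n)$ voisins par bloc. Pour des données i.i.d. dont les lois marginales sont sans égalités de distances, nous donnons une condition nécessaire et suffisante de convergence en probabilité sous toutes les lois jointes à réponse intégrable : la taille effective tend vers l'infini et, dans tous les blocs sauf au plus un, une proportion non négligeable des voisins sont réciproques. Sur un réseau, avec un bruit mélangeant indépendant des covariables, nous obtenons la convergence en un site tiré au hasard pour des covariables équidistribuées de dépendance arbitraire.

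**Mots-clés.** Régression spatiale, plus proches voisins réciproques, convergence universelle, inégalité de type faible.

**Abstract.** The spatial double $k$-NN estimator averages the responses of the observations that are neighbours of the target both in site and in covariate. We study it for any fixed number of blocks of variables, with weights of comparable size and $k_b=o(n)$ neighbours in block $b$.

For i.i.d. data whose blocks have prescribed laws without distance ties, we determine when it is consistent in probability for every joint law with integrable response. This happens if and only if $n\prod_b(k_b/n)\to\infty$ and, in all blocks but at most one, a non-vanishing share of a typical point's neighbours are mutual. Stone's theorem therefore fails for this estimator. Appending an independent uniform coordinate to all blocks but one restores universal consistency in probability.

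On a lattice, with mixing noise independent of the covariates, we obtain consistency at a uniformly chosen site for identically distributed covariates with arbitrary dependence. In that model $E|Y|\log^+|Y|<\infty$ is the sharp moment condition for convergence in mean.

**Keywords.** Spatial regression, mutual nearest neighbours, universal consistency, weak type inequality.

## The estimator and the assumptions

Let $(W_i,Y_i)$, $1\le i\le n$, be observations whose joint law may change with $n$, and let $Y_i=r(W_i)+\varepsilon_i$. The regressor $W_i=(W_i^1,\dots,W_i^B)$ consists of $B\ge2$ blocks $W_i^b\in\mathbb R^{d_b}$. For spatial data, $W_i^1$ is the site and $W_i^2=X_i$ is the covariate. Time may be a third block. A covariate mapped over a fixed region is a function of the site, so singular joint laws must be allowed.

Choose integers $1\le k_b<n$ and put
$$q_b=k_b/n,\qquad \nu=n\,q_1\cdots q_B .$$
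Let $N_b(i)$ be the set of the $k_b$ indices $j\ne i$ for which $W_j^b$ is closest to $W_i^b$ in Euclidean distance. Ties are broken by $|U_j-U_i|$, where the $U_i$ are i.i.d. uniform labels independent of the data, as in Devroye *et al.* (1994). Let $\mathcal D$ be the σ-field generated by all the $W_i$ and $U_i$. The estimator of $r(W_i)$ is
$$\hat r_i=\frac{\sum_{j\in V(i)}w_{ij}Y_j}{\sum_{j\in V(i)}w_{ij}},\qquad V(i)=\bigcap_{b=1}^BN_b(i).\tag{1}$$
The weights are $\mathcal D$-measurable and lie in $[1,\kappa]$ for a fixed $\kappa$. We set $\hat r_i=0$ if $V(i)$ is empty. The error is measured at an independent index $I$, uniform on $\{1,\dots,n\}$. For i.i.d. data this is the usual error, at a new point, of the estimator built on $n-1$ observations.

For $B=2$ and lattice sites, (1) is the estimator of Ahmed, Attouch, Dabo-Niang and Diop [1], who introduce the random bandwidths of Collomb (1980) into the double kernel of Dabo-Niang *et al.* (2016). Our conventions for ties and empty intersections differ from theirs. We also require both kernels to lie between positive multiples of the indicator of the unit ball, which they require only of the spatial kernel. They obtain almost complete convergence under polynomial mixing, with a bounded response, a continuous $r$ and regular densities; see also Ahmed *et al.* (2018).

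With a single neighbourhood, Stone (1977) showed that $k$-NN regression is consistent for every i.i.d. law with $E|Y|<\infty$. That rule has been studied under arbitrary sampling by Kulkarni and Posner (1995), in metric spaces by Györfi *et al.* (2026), and for spatial functional data by Bouka (2026). Devroye (1978) treats the coordinates separately through their ranks, but still uses one symmetric distance. We know of no distribution-free result for (1).

The obstacle is that being a neighbour is not a symmetric relation. If $W_i=(3^i,3^{-i})$, the neighbours of $i$ precede it in the first block and follow it in the second, so $V(i)=\emptyset$ for $k_1<i\le n-k_2$. We therefore count mutual neighbours:
$$m_b(i)=\#\{j\in N_b(i):i\in N_b(j)\},\qquad \Delta_b(n,\eta)=P\big(m_b(I)\le\eta k_b\big).$$

We use the following assumptions.

**(H1)** $q_b\to0$ for every $b$.

**(H2)** $\nu\to\infty$. Since $k_b\ge\nu$, this forces $k_b\to\infty$.

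**(H3)** $\displaystyle\lim_{\eta\downarrow0}\limsup_{n\to\infty}\ \min_{b_0}\sum_{b\ne b_0}\Delta_b(n,\eta)=0$.

**(H4)** The law $\mu$ of $W_I$ does not depend on $n$, and $r\in L^1(\mu)$.

**(H5)** For each $\theta>0$ there is $\Lambda<\infty$ with the following property. For every $n$ one can write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$ with $E|\varepsilon_I''|\le\theta$, in such a way that $c_{ij}=E(\varepsilon_i'\varepsilon_j'\mid\mathcal D)$ satisfies, almost surely and for all $i$,
$$c_{ii}\le\Lambda,\qquad \#\{j:c_{ij}>\theta\}\le\Lambda.$$

For i.i.d. data with $E|Y|<\infty$ and $r(W)=E(Y\mid W)$, (H4) and (H5) hold: truncate $Y_i$ and centre it given $W_i$.

By *lattice sites* we mean the points $(i_1/n_1,\dots,i_N/n_N)$, $1\le i_j\le n_j$, where $n=n_1\cdots n_N$ and the ratios $n_j/n_l$ stay bounded. In the *lattice model*:

- the two blocks are the lattice site and $X_i\in\mathbb R^d$, and $Y_i=r(X_i)+\varepsilon_i$ with $E|r(X_i)|<\infty$;
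- the $X_i$ have one fixed law and arbitrary dependence;
- $(\varepsilon_i)$ is a stationary centred field, independent of $(X_i)$ and α-mixing at any rate.

Here (H5) follows by truncating and centring $\varepsilon_i$, since the resulting covariances tend to zero with the distance.

Below, $c$ and $C$ denote positive constants depending only on the dimensions, $B$, $\kappa$ and the bound on $n_j/n_l$.

## Asymptotic results

Theorem 1 gives sufficient conditions under arbitrary dependence of the regressors. Theorem 2, our main result, shows that they are necessary even for independent data.

**Theorem 1.** *Under (H1)–(H5), $\hat r_I-r(W_I)\to0$ in probability.*

Call a law *tie-free* if $P(\|Z-Z'\|=\|Z-Z''\|)=0$ for three independent draws from it.

**Theorem 2.** *Fix tie-free laws $\mu_1,\dots,\mu_B$ and assume (H1). For i.i.d. data, the following are equivalent.*

*(a) $\hat r_I-r(W_I)\to0$ in probability for every law of $(W,Y)$ with $W^b\sim\mu_b$ for all $b$ and $E|Y|<\infty$.*

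*(b) The same holds for every such law with $Y\in\{0,1\}$.*

*(c) (H2) and (H3) hold.*

*If (H2) holds and (H3) fails, there is a law as in (b) with*
$$\inf_{t\ge1}\ \limsup_{n\to\infty}P\big(\hat r_I-r(W_I)\ge1/4,\ |V(I)|\ge t\big)>0.\tag{2}$$

By (2), the failure persists when the average involves many observations. To apply the criterion, call block $b$ *reciprocal* if $\lim_{\eta\downarrow0}\limsup_n\Delta_b(n,\eta)=0$.

**Theorem 3.** *Let the data be i.i.d. and assume (H1) and (H2).*

*(a) A block is reciprocal if it has a density. More generally, it is reciprocal if its law is tie-free and $\limsup_{t\downarrow0}\mu_b(\bar B(z,2t))/\mu_b(\bar B(z,t))<\infty$ for $\mu_b$-almost every $z$.*

*(b) Any block becomes reciprocal when an independent coordinate, uniform on $[0,1]$, is appended to it. If this is done in all blocks but one, (1) is consistent in probability for every law with $E|Y|<\infty$.*

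*(c) There is a tie-free law on $\mathbb R$ such that (H3) fails whenever two blocks have this law.*

Thus no choice of $k_1,k_2=o(n)$ makes the unmodified estimator universally consistent on $\mathbb R\times\mathbb R$. With two blocks, on the other hand, a density for the sites suffices under (H1) and (H2), whatever the covariate. Lattice sites suffice as well.

**Theorem 4.** *Consider the lattice model under (H1) and (H2).*

*(a) $\hat r_I-r(X_I)\to0$ in probability. The convergence holds in $L^p$ if $1<p<\infty$ and $E|Y|^p<\infty$. It holds in $L^1$ if $E|Y|\log^+|Y|<\infty$.*

*(b) Let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(y)=o(y\log y)$ as $y\to\infty$. There are a strictly stationary real field $(X_i)$ and a function $r\ge0$ such that, with $Y_i=r(X_i)$,*
$$EY<\infty,\qquad E\psi(Y)<\infty,\qquad \limsup_nE|\hat r_I-r(X_I)|=\infty.$$

**Theorem 5.** *Take lattice sites and arbitrary covariates $X_i\in[0,1]^d$. Suppose that $E(\varepsilon\varepsilon^\top\mid\mathcal D)\preceq\sigma^2\mathrm{Id}$ and $|r(s,x)-r(s',x')|\le L_1\|s-s'\|+L_2\|x-x'\|$. Then*
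$$E|\hat r_I-r(W_I)|\le C\Big(L_1q_1^{1/N}+L_2q_2^{1/d}+\frac{\sigma}{\sqrt\nu}+\frac{\|r\|_\infty}{\nu}\Big).\tag{3}$$

For $L_1=0$, (3) is the rate of [1] without its logarithm, and it needs no density, stationarity or mixing of the covariates. It concerns the mean error over the sites, whereas the result of [1] is pointwise and almost complete.

Stone's proof bounds the total weight given to each observation. By Theorem 4(b), no such bound holds here, and we replace it by a weak type inequality. For the converse, we order each of two non-reciprocal blocks locally and couple them in opposite orders. A rare subpopulation then dominates the intersections. A Baire argument produces one law for which this happens at infinitely many sample sizes.

## Proofs

### A weak type inequality

In Lemmas 1 and 2, $z_1,\dots,z_n$ are points of a Euclidean space with distinct pairwise distances. This covers our tie-breaking rule: use the points $(W_i^b,\tau U_i)$ with $\tau$ small enough. Let $N(i)$ be the set of the $k$ nearest neighbours of $z_i$, and $\rho_i$ the distance to the last of them. Since $\rho_i$ is the least radius of a closed ball about $z_i$ holding $k+1$ points,
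$$|\rho_i-\rho_j|\le\|z_i-z_j\|,\qquad\text{and}\qquad \rho_j\le2\rho_i\ \text{ if }j\in N(i).\tag{4}$$

Call a set of indices *separated* if none of them is a neighbour of another. Lemma 1 combines Stone's cone argument with the selection used in Besicovitch's covering theorem.

**Lemma 1.** *Every index is a neighbour of at most $C$ members of a separated set. Hence a separated set has at most $Cn/k$ members. Every set $T$ has a separated subset $T'$ with $T\subset\bigcup_{i\in T'}(\{i\}\cup N(i))$.*

*Proof.* Suppose $j\in N(i)\cap N(i')$ and the angle $z_iz_jz_{i'}$ is less than $60^\circ$. Then whichever of $z_i,z_{i'}$ is nearer to $z_j$ is a neighbour of the other. A covering by $C$ narrow cones at $z_j$ gives the first claim, and double counting gives the second.

For the third, scan $T$ by decreasing radius, keeping $i$ unless it is a neighbour of an index already kept. If $i$ is kept after $i'$, then $\|z_i-z_{i'}\|>\rho_{i'}\ge\rho_i$. ∎

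Let $\beta_i$ be the open ball $B(z_i,\rho_i/8)$. For $0<a\le1$, let $G$ be the set of $i$ such that $\beta_i$ holds at least $ak$ points. A *clique* is a set of pairwise mutual neighbours.

**Lemma 2.** *The set $G$ can be partitioned into at most $n/(ak)$ cliques so that, for each $j$, the set $\{i:j\in N(i)\}$ meets at most $C/a$ of them. Moreover, for $\eta>0$,*
$$n-|G|\le\#\{i:m(i)\le\eta k\}+Can/\eta.\tag{5}$$

*Proof.* Take a maximal disjoint family of balls $\beta_l$ with $l\in G$. It has at most $n/(ak)$ members. Assign each $i\in G$ to a member $\beta_l$ that meets $\beta_i$. By (4),
$$\|z_i-z_l\|<\tfrac27\rho_l,\qquad \tfrac57\rho_l<\rho_i<\tfrac97\rho_l,\qquad \beta_l\subset B(z_i,\tfrac35\rho_i).$$
Two points assigned to $l$ are less than $\frac47\rho_l$ apart, so they are mutual neighbours.

Fix $j$. From each clique that meets $\{i:j\in N(i)\}$ pick one such $i$, and put $t_i=\|z_i-z_j\|$. If $t_i<4\rho_j$, the corresponding ball $\beta_l$ lies in $B(z_j,7\rho_j)$ and has radius at least $\rho_j/21$. By comparison of volumes, there are at most $C$ such cliques.

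If $t_i\ge4\rho_j$, then $\rho_i\le5t_i/4$, so $\beta_l\subset B(z_i,3t_i/4)$. Cover the unit sphere by $C$ sets of diameter at most $1/4$, and group these $i$ by their direction from $z_j$. If $i^*$ is the farthest member of a group, every member satisfies $\|z_i-z_{i^*}\|\le t_{i^*}-3t_i/4$. All the balls $\beta_l$ of the group therefore lie in $B(z_{i^*},t_{i^*})$, which holds at most $k+1$ points. So the group has at most $2/a$ members.

Finally, the mutual neighbours $i$ of $j$ lie in $\bar B(z_j,\rho_j)$ and have $\rho_i\ge\rho_j/2$. Cover this ball by $C$ sets of diameter less than $\rho_j/16$. A set containing such an $i\notin G$ lies in $\beta_i$, so it holds fewer than $ak$ points. Summing over $j$ gives $\sum_{i\notin G}m(i)\le Cakn$, which implies (5). ∎

Write $(Af)_i$ for the average (1) with $Y_j$ replaced by $f_j$.

**Lemma 3.** *Fix a block $b_0$. Let $G^*$ be the intersection of the sets $G$ of the other blocks. For $t\ge0$, $u>0$ and $f\in\mathbb R^n$,*
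$$\#\{i\in G^*:|V(i)|\le t\}\le Ca^{1-B}(t+1)\,n/\nu,\tag{6}$$
$$\#\{i\in G^*:|(Af)_i|>u\}\le Ca^{1-B}u^{-1}\sum_j|f_j|.\tag{7}$$

*Proof.* Intersecting the partitions of Lemma 2 divides $G^*$ into at most $\prod_{b\neq b_0}(aq_b)^{-1}$ classes. If $i$ belongs to the class $S$, then $S\cap N_{b_0}(i)\subset V(i)$. So Lemma 1, applied in block $b_0$ to any $T\subset S$, gives
$$|T|\le\sum_{i\in T'}(|V(i)|+1),\qquad |T'|\le C/q_{b_0}.$$
Taking $T=\{i\in S:|V(i)|\le t\}$ and summing over $S$ proves (6).

For $T=\{i\in S:|(Af)_i|>u\}$ the sets $V(i)$ are non-empty, and we get
$$|T|\le\frac{2\kappa}u\sum_{i\in T'}\sum_{j\in V(i)}|f_j|.$$
Each $j$ occurs at most $C$ times in this sum, by Lemma 1. It occurs for at most $(C/a)^{B-1}$ classes, by Lemma 2. This proves (7). ∎

### Proof of Theorem 1

Fix $\delta>0$. By (H3) and (5), we can choose $\eta$, then $a$, then $b_0=b_0(n)$, so that $P(I\notin G^*)\le\delta$ for large $n$. Since $\delta$ is arbitrary, (6) shows that $|V(I)|\to\infty$ in probability.

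The radius of $N_b(I)$ tends to zero in probability. Indeed, cover a large ball by finitely many sets of small diameter. Those holding at most $k_b$ points account for a fraction $O(q_b)$ of the sample, and the points in the others have a small radius.

Fix $\theta>0$ and a continuous, compactly supported $g$ with $\|r-g\|_{L^1(\mu)}\le\theta$. The two facts above show that the average of the $g(W_j)$ over $V(I)$ differs from $g(W_I)$ by $o_P(1)$. Using (H5), write $Y_j=g(W_j)+\varepsilon_j'+f_j$, where $E|f_I|\le2\theta$. For large $n$, (7) gives
$$P(|(Af)_I|>u)\le\delta+Ca^{1-B}\theta/u.$$
By (H5), on $\{V(i)\neq\emptyset\}$,
$$E\big((A\varepsilon')_i^2\mid\mathcal D\big)\le\theta+\kappa\Lambda^2/|V(i)|.$$
Hence
$$\limsup_nP(|\hat r_I-r(W_I)|>4u)\le\delta+Ca^{1-B}\theta/u+\theta/u^2.$$
Let $\theta\to0$, and then $\delta\to0$. ∎

### Population neighbourhoods

In this part $\mu$ is a tie-free law of one block, and is therefore non-atomic. For $0<q<1$, let $D(z,q)$ be the smallest closed ball about $z$ of mass at least $q$, and let $\varrho(z,q)$ be its radius. The mass equals $q$ for almost every $z$, and $\varrho(\cdot,q)$ is 1-Lipschitz. With $q=k/n$, put
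$$M(z)=\mu\{z'\in D(z,q):z\in D(z',q)\}.$$

**Lemma 4.** *For an i.i.d. sample $Z_1,\dots,Z_n$ from $\mu$, $E|m(1)/k-M(Z_1)/q|\le6/\sqrt k$.*

*Proof.* The sets $N(i)$ and $N^\circ(i)=\{j\ne i:Z_j\in D(Z_i,q)\}$ are nested, and $|N^\circ(i)|$ is binomial $(n-1,q)$. So their symmetric difference has mean size at most $2\sqrt k$. By exchangeability, replacing $N$ by $N^\circ$ changes $m(1)$ by at most $4\sqrt k$ in $L^1$. Given $Z_1$, the new count is binomial $(n-1,M(Z_1))$, and is within $2\sqrt k$ of $nM(Z_1)$ in $L^1$. ∎

The next lemma is a population analogue of the separator theorem of Miller *et al.* (1997). We prove it with a randomly shifted dyadic grid, as in Arora (1998).

**Lemma 5.** *For each $\theta>0$ there is $\Lambda$ such that, for every $q$, space can be partitioned into countably many cells of mass at most $\Lambda q$ with*
$$\mu\{z:D(z,q)\text{ is not contained in the cell of }z\}\le\theta.$$

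*Proof.* Let $d$ be the dimension, assume $\theta<1$, and put $R=8d/\theta$. Let $s(z)$ be the least power of 2 that is at least $R\varrho(z,q)$. Choose a power of 2, $s_0$, with $\mu\{s>s_0\}\le\theta/4$. Shift the dyadic cubes of side at most $s_0$ by a uniform vector of $[0,s_0)^d$.

Call $z$ *safe* if $s(z)\le s_0$ and $D(z,q)$ lies in one cube of side $s(z)$. The second condition fails with probability at most $2d/R$. We can therefore fix a shift for which the unsafe points have mass at most $\theta/2$.

Let $H$ be large. All sufficiently small cubes have mass less than $Hq$. Going upwards from them, mark a cube if its part outside the cubes already marked has mass at least $Hq$. There are at most $1/(Hq)$ marked cubes, and each such part has mass at most $2^dHq$. The cells are these parts and the remainders of the cubes of side $s_0$.

Suppose that $z$ is safe and $D(z,q)$ leaves its cell. Then $D(z,q)$ meets a marked cube without lying in it. By safety, this cube has side $s<R\varrho(z,q)$. The interior of $D(z,q)$ thus contains a point of a fixed grid of mesh $s/(R\sqrt d)$ within distance $2s/R$ of the cube. There are at most $CR^d$ such grid points.

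For any point $x$ we have $\mu\{z:\|z-x\|<\varrho(z,q)\}\le Cq$. Indeed, if $z$ is such a point in a narrow cone at $x$, the points of the cone no farther from $x$ than $z$ lie in $\bar B(z,\|z-x\|)$, which has mass less than $q$.

The safe points whose ball leaves its cell therefore have mass at most $CR^d/H$. This is at most $\theta/2$ for large $H$. ∎

### Proof of Theorem 2

Theorem 1 gives (c)⇒(a), and (a)⇒(b) is clear. By exchangeability we may take $I=1$.

Suppose that $\nu$ is bounded along a subsequence. Take independent blocks and an independent fair coin $Y$, so that $r=1/2$. Then $E|V(1)|\le2^B\nu$, so for some fixed $t$ we have $|V(1)|\le t$ with probability at least $1/2$. Hence $P(\hat r_1=0)\ge2^{-t-1}$, and (b) fails.

It remains to prove (2) when (H2) holds and (H3) fails.

*Step 1: one-sided sets.* Along a subsequence, two blocks, say 1 and 2, satisfy $\Delta_b(n,\eta_n)\ge2\delta$ with $\eta_n\to0$ and $\delta>0$. From now on $n$ runs through this subsequence. Put $a_n=\eta_n+\nu^{-1/4}$. By Lemma 4, the sets $T_b=\{M_b\le a_nq_b\}$, $b=1,2$, eventually have mass at least $\delta$. After a further extraction, $\mathbf 1_{T_b}\to f_b$ weakly in $L^2(\mu_b)$, with $0\le f_b\le1$ and $\int f_b\,d\mu_b\ge\delta$.

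For every block, let $D_b^+(z)=D_b(z,(1+a_n)q_b)$ and $D_b^-(z)=D_b(z,q_b/2)$. Since $a_n^2k_b\to\infty$, Chebyshev's inequality gives
$$\{j\ne1:W_j^b\in D_b^-(W_1^b)\}\subset N_b(1)\subset\{j:W_j^b\in D_b^+(W_1^b)\}\tag{8}$$
with probability tending to one. This probability depends only on $\mu_b$.

If $z'\in D_b(z,q_b)$ and $\varrho_b(z',q_b)\ge\varrho_b(z,q_b)$, then $z\in D_b(z',q_b)$. So for almost every $z\in T_b$,
$$\mu_b\{z'\in D_b^+(z):\varrho_b(z',q_b)\ge\varrho_b(z,q_b)\}\le2a_nq_b.\tag{9}$$

*Step 2: reduction to one sample size.* Let $\Pi$ be the set of laws of $(W^1,W^2,Y)$ with marginals $\mu_1,\mu_2$ and $Y\in\{0,1\}$. It is compact and metrizable in the weak topology. The remaining blocks are taken independent of each other and of this triple.

Let $\Gamma_{n,t}$ be the event that the number of ones among the responses in $V(1)$ is at least $t$, and at least $\kappa$ times the number of zeros. On this event $\hat r_1\ge1/2$.

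The map $\pi\mapsto P_\pi(\Gamma_{n,t})$ is continuous on $\Pi$. To see this, sum over the possible neighbour graphs. This writes it as a finite combination of integrals, against $\pi^{\otimes n}$, of products of three bounded Borel functions: one of the first block, one of the second and one of the responses. The first two can be approximated in $L^1(\mu_b^{\otimes n})$ by continuous functions with the same bounds, and the resulting error is uniform in $\pi$.

For the same reason, the set
$$\mathcal U=\{\pi:\ E_\pi f_1(W^1)f_2(W^2)>\delta^2/2,\ \ E_\pi Y<\delta^2/256\}$$
is open. It contains the product law with $Y=0$. We shall show that each open set
$$\mathcal O_t=\{\pi\in\mathcal U:P_\pi(\Gamma_{n,t})>\delta^2/32\text{ for some }n\ge t\}$$
is dense in $\mathcal U$. Baire's theorem then gives a law belonging to every $\mathcal O_t$. This law satisfies (2), because $P(r(W_1)>1/4)\le\delta^2/64$.

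*Step 3: coupling in opposite orders.* Fix $t$, a law $\pi\in\mathcal U$ and a neighbourhood of $\pi$ in $\mathcal U$. Up to null sets, partition the first two blocks into finitely many sets $P$, respectively $Q$, of positive mass and with null boundaries. Let $\bar f_1(P)$ and $\bar f_2(Q)$ be the means of $f_1$ and $f_2$ on these sets.

Take the sets of small diameter, outside a set of small mass, and take $\zeta\in(0,1/2)$ small. Then
$$\sum_{P,Q}\pi(P\times Q)\bar f_1(P)\bar f_2(Q)>\delta^2/2,\tag{10}$$
and the given neighbourhood contains
$$\pi'=(1-\zeta)\sum_{P,Q,y}\pi(P\times Q\times\{y\})\,\lambda_{PQ}\otimes\delta_y+\zeta\,\mu_1\otimes\mu_2\otimes\delta_1$$
for every choice of couplings $\lambda_{PQ}$ of $\mu_1(\cdot\mid P)$ and $\mu_2(\cdot\mid Q)$. Here $\delta_y$ is the point mass at $y$. We now choose these couplings.

Cut each $P$ into two halves of equal mass by a null sphere, which is possible because $\mu_1$ is tie-free. Let $P^+$ be a half on which $f_1$ has the larger integral, and $P^-$ the other half. Apply Lemma 5 with $q=2q_1$. Let $E_P$ be the set of $z\in T_1$ for which $D_1^+(z)$ lies both in $P^+$ and in the cell of $z$.

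The radii tend to zero almost everywhere, and $\mathbf 1_{T_1}\to f_1$ weakly. So if $\theta$ is small enough in terms of the partitions, then for large $n$
$$\mu_1(E_P)\ge\tfrac14\bar f_1(P)\mu_1(P).$$

Fix an integer $L$. Within each cell, divide $E_P$ into $L$ parts of equal mass, in increasing order of $\varrho_1(\cdot,q_1)$. Let $E_P^u$ be the union over the cells of the $u$-th parts. Define $Q^\pm$ and $E_Q^u$ in the same way. With $\alpha=\bar f_1(P)\bar f_2(Q)/4$, put
$$\lambda'_{PQ}=\frac\alpha L\sum_{u=1}^L\mu_1(\cdot\mid E_P^u)\otimes\mu_2(\cdot\mid E_Q^{L+1-u}),$$
read as zero if $\alpha=0$. Its marginals are dominated by $\mu_1(\cdot\mid P)$ and $\mu_2(\cdot\mid Q)$. Its density with respect to $\mu_1\otimes\mu_2$ is at most $C_0L$, where $C_0=\max_{P,Q}4/(\mu_1(P)\mu_2(Q))$.

Complete $\lambda'_{PQ}$ to a coupling $\lambda_{PQ}$ by placing mass $1/2-\alpha$ on each of $P^+\times Q^-$ and $P^-\times Q^+$, and mass $\alpha$ on $P^-\times Q^-$. Nothing is added on $P^+\times Q^+$.

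*Step 4: the rare component dominates.* Let $S$ be the union of the sets $E_P^u\times E_Q^{L+1-u}$ with $\alpha>0$. By (10), $S$ has probability greater than $\delta^2/16$ under $\pi'$.

Take $(z,x)\in E_P^u\times E_Q^{L+1-u}$. The rectangle $D_1^+(z)\times D_2^+(x)$ lies in $P^+\times Q^+$, so its mass with $Y=0$ is at most its $\lambda'_{PQ}$-mass. Let $(z',x')\in E_P^v\times E_Q^{L+1-v}$ be a point of this rectangle. Then $z'$ is in the cell of $z$, and $x'$ is in the cell of $x$. There are three cases.

- If $v>u$, then $z'$ lies in the set in (9) associated with $z$.
- If $v<u$, then $x'$ lies in the set in (9) associated with $x$.
- If $v=u$, then $z'$ and $x'$ lie in sets of masses at most $2\Lambda q_1/L$ and $2\Lambda q_2/L$.

Therefore, for almost every $(z,x)\in S$,
$$\pi'\big(D_1^+(z)\times D_2^+(x)\times\{0\}\big)\le C_0\Big(8La_n+\frac{4\Lambda^2}L\Big)q_1q_2,$$
$$\pi'\big(D_1^-(z)\times D_2^-(x)\times\{1\}\big)\ge\frac\zeta4\,q_1q_2.$$

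Condition on $W_1$, with $(W_1^1,W_1^2)\in S$. Among the other observations, the number of ones in $\prod_bD_b^-(W_1^b)$ is binomial. It exceeds $2^{-B-1}\zeta\nu$ with probability tending to one. The number of zeros in $\prod_bD_b^+(W_1^b)$ has mean at most $2^BC_0(8La_n+4\Lambda^2/L)\nu$.

The constants $C_0,\Lambda,\zeta$ depend on neither $L$ nor $n$. Choose $L$ large, and then $n$ large. Markov's inequality and (8) give $P_{\pi'}(\Gamma_{n,t})>\delta^2/32$. Thus $\mathcal O_t$ is dense in $\mathcal U$. ∎

### Proof of Theorem 3

We drop the block index. By Lemma 4, it is enough to study $M/q$. Since $\varrho(\cdot,q)$ is 1-Lipschitz,
$$M(z)\ge\mu\big(\bar B(z,\varrho(z,q)/2)\big).\tag{11}$$

(a) By (11), $\liminf_nM(z)/q>0$ almost everywhere, which gives reciprocity. A law with a density satisfies the hypothesis by Lebesgue's differentiation theorem.

(b) Let $\mu=\mu_0\otimes\mathrm{Unif}[0,1]$, which is tie-free. For $z=(x,u)$, let $h=h(x)$ be the least power of 2 with $2h\,\mu_0(\bar B(x,h))\ge q$. Since $q\le2\varrho\,\mu_0(\bar B(x,\varrho))$ for $\varrho=\varrho(z,q)$, we have $\varrho>h/2$. Also $h(x)\to0$ almost everywhere, so we may restrict attention to $h\le1$. Then (11) gives
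$$M(z)\ge\tfrac h8\,\mu_0(\bar B(x,h/8)).$$

Let $Q_h(x)$ be the dyadic cube of side $c_0h$ containing $x$, where $c_0$ is a fixed power of 2 that makes its diameter at most $h/8$. Call a cube of this size *heavy* if its mass is at least $cq/h$. For a suitable $c$, the ball $\bar B(x,h(x))$ always meets a heavy cube.

If $M(z)\le\eta q$, then $Q_{h(x)}(x)$ has mass at most $8\eta q/h(x)$, and it is one of at most $C$ cubes near a heavy one. Summing over powers of 2, the probability of this event is at most
$$C\eta\sum_h\sum_{Q\text{ heavy}}\frac qh=C\eta\int\sum_{h:\,Q_h(x)\text{ heavy}}\frac{q}{h\,\mu_0(Q_h(x))}\,d\mu_0(x).$$
Each term of the last sum is at most $1/c$, and its denominator at least doubles when $h$ doubles. The bound is thus $C\eta$, which proves reciprocity. The appended coordinates do not change the regression function, so Theorem 1 applies.

(c) We construct nested intervals. Each interval of generation $t-1$ has $\ell_t$ children of equal mass. They form a contracted copy of the intervals $[3^v,3^v+1]$, $1\le v\le\ell_t$, shorter than the gaps of generation $t-1$. The limiting law is non-atomic on $\mathbb R$, hence tie-free. It has the following property.

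(★) *Seen from a point of the $v$-th child, the support appears in this order of distance: that child, then the children $v-1,\dots,1$, then everything else.*

Put $J_t=\ell_1\cdots\ell_t$. Choose $n_t$ with $J_{t-1}\max_bq_b\le1/t$, and then $\ell_t$ with $J_t\min_bq_b\ge t$.

Take $n=n_t$, and suppose that the children preceding that of $z$ have total mass at least $2q$. By (★), every $z'\in D(z,q)$ of the support lies in the child of $z$ or in an earlier one, and $D(z',q)$ meets no child later than that of $z'$. Hence $M(z)\le1/J_t\le q/t$. The remaining points $z$ have mass at most $3/t$. By Lemma 4, $\Delta_b(n_t,\eta)\to1$ for every $\eta>0$ and every block with this law. ∎

### Proof of Theorem 4

For $0<t\le2\sqrt N$, a ball of radius $t$ about a lattice site holds between $c(1+nt^N)$ and $C(1+nt^N)$ sites. So the spatial radii are at most $Cq_1^{1/N}$, and every site belongs to $G$ for a fixed $a>0$. Consequently (6) and (7) hold with $G^*=\{1,\dots,n\}$. By (4), the other points of $\beta_i$ are mutual neighbours of $i$, so (H3) holds too.

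(a) Translate all the sites by one independent vector, uniform on a lattice cell. This leaves the estimator unchanged and ensures (H4). Theorem 1 gives convergence in probability.

Applying (7) to $Y_j\mathbf 1_{\{|Y_j|>u\}}$ gives
$$P(|\hat r_I|>2u)\le Cu^{-1}E|Y|\mathbf 1_{\{|Y|>u\}}.$$
Multiply by $u^{p-1}$ and integrate over $u>T$. The result is at most $\frac C{p-1}E|Y|^p\mathbf 1_{\{|Y|>T\}}$ if $p>1$, and at most $CE|Y|\log^+(|Y|/T)$ if $p=1$. Both bounds vanish as $T\to\infty$. Hence $|\hat r_I|^p$ is uniformly integrable, and the claims follow.

(b) We use the nested intervals above with $\ell_t=2g_th_t$. Number the children lexicographically by $\{1,\dots,g_t\}\times\{0,1\}\times\{1,\dots,h_t\}$. For $i\in\mathbb Z^N$, let $X_i$ be the point whose $t$-th digit is $(\Theta_t(i),\xi_t(i),Z_t(i))$, where
$$\xi_t(i)=\lfloor(i_1+O_t)/e_t\rfloor\bmod2.$$
The variables $\Theta_t(i)$, $Z_t(i)$ and $O_t\in\{0,\dots,2e_t-1\}$ are independent and uniform, and $e_t$ is a multiple of $2e_{t-1}$. The field is strictly stationary. The set $F_t$ of points whose $t$-th digit ends in 1 has probability $1/h_t$.

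First choose $h_t\ge4$ so large that $y_t=th_t/\log h_t$ satisfies $(y_t+\psi(y_t))/h_t\le2^{-t}$. Given the earlier generations, let $n\to\infty$ and take
$$\frac1{2g_tJ_{t-1}}\sim2q_2,\qquad k_1^{1/N}\ll e_t\ll n^{1/N}.$$
A *clump* is a set of sites sharing their first $t-1$ digits and the pair $(\Theta_t,\xi_t)$.

Each pattern $(\xi_1,\dots,\xi_t)$ occupies a fraction $\sim2^{-t}$ of the rectangle. For all but $o(n)$ sites $i$, $\xi_t$ is constant on $N_1(i)\cup\{i\}$, and a fraction $\sim2^{1-t}$ of $N_1(i)$ shares the pattern of $i$. Take such a site. Condition on the shifts and on its own digits, with $\xi_t(i)=1$ and $Z_t(i)=z\le h_t/4$. The following counts are binomial, and are therefore equivalent in probability to their means:

- the clump of $i$ has about $2k_2z/h_t\le k_2/2$ sites with $Z_t\le z$;
- the clump just before it, which has $\xi_t=0$, has about $2k_2$ sites;
- $N_1(i)$ contains about $4\nu/h_t$ sites of the clump of $i$ for each value of $Z_t$.

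By (★), with probability tending to one, $N_2(i)$ consists of the other sites in the first count and of some sites with $\xi_t=0$. The latter are not in $N_1(i)$. So the proportion of $j\in V(i)$ with $X_j\in F_t$ tends to $1/z$, whatever the later generations. We can therefore fix $n_t>n_{t-1}$, and with it $g_t$ and $e_t$, so that
$$E\big(A\mathbf 1_{F_t}(X)\big)_I\ge\frac c{h_t}\sum_{z\le h_t/4}\frac1z\ge c\,\frac{\log h_t}{h_t}.$$

Let $r=\max_ty_t\mathbf 1_{F_t}$. The maximum exists almost surely by the Borel–Cantelli lemma. Then $EY$ and $E\psi(Y)$ are finite, while $E\hat r_I\ge ct$ at $n=n_t$. ∎

### Proof of Theorem 5

Let $\rho_i$ be the covariate radius. If several open balls $B(X_i,\rho_i/2)$ share a point and $\rho_l$ is the largest of the radii concerned, all their centres lie in $B(X_l,\rho_l)$. So these balls overlap at most $k_2$ times. Comparing volumes gives $\sum_i\rho_i^d\le Ck_2$, and hence $E\rho_I\le Cq_2^{1/d}$. With the bound on the spatial radii, this gives the first two terms of (3).

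By (6), $P(|V(I)|\le t)\le C(t+1)/\nu$. Empty intersections therefore contribute at most $C\|r\|_\infty/\nu$. The noise contributes at most
$$\sigma\sqrt\kappa\;E\big[|V(I)|^{-1/2}\mathbf 1_{\{V(I)\ne\emptyset\}}\big]\le C\sigma\int_1^\infty t^{-3/2}\min(1,t/\nu)\,dt\le\frac{C\sigma}{\sqrt\nu}.\qquad∎$$

## Bibliographie

[1] Ahmed, M.S., Attouch, M.K., Dabo-Niang, S. and Diop, A. *Estimation nonparamétrique de la fonction de régression par la méthode des k-plus proches voisins pour données spatiales.*

[2] Ahmed, M.S., N'diaye, M., Attouch, M.K. and Dabo-Niang, S. (2018). *k-nearest neighbors prediction and classification for spatial data.* arXiv:1806.00385.

[3] Arora, S. (1998). *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems.* Journal of the ACM, **45**, 753–782.

[4] Bouka, S. (2026). *Spatial functional k-nearest-neighbour regression under polynomial dependence.* arXiv:2610.02921.

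[5] Collomb, G. (1980). *Estimation de la régression par la méthode des k points les plus proches avec noyau : quelques propriétés de convergence ponctuelle.* Lecture Notes in Mathematics, **821**, 159–175.

[6] Dabo-Niang, S., Ternynck, C. and Yao, A.-F. (2016). *Nonparametric prediction of spatial multivariate data.* Journal of Nonparametric Statistics, **28**, 428–458.

[7] Devroye, L. (1978). *A universal k-nearest neighbor procedure in discrimination.* Proceedings of the IEEE Conference on Pattern Recognition and Image Processing, 142–147.

[8] Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G. (1994). *On the strong universal consistency of nearest neighbor regression function estimates.* Annals of Statistics, **22**, 1371–1385.

[9] Györfi, L., Pestov, V.G., Walk, H. and Weiss, R. (2026). *On k-nearest-neighbor regression in metric spaces.* arXiv:2610.41896.

[10] Kulkarni, S.R. and Posner, S.E. (1995). *Rates of convergence of nearest neighbor estimation under arbitrary sampling.* IEEE Transactions on Information Theory, **41**, 1028–1039.

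[11] Miller, G.L., Teng, S.-H., Thurston, W. and Vavasis, S.A. (1997). *Separators for sphere-packings and nearest neighbor graphs.* Journal of the ACM, **44**, 1–29.

[12] Stone, C.J. (1977). *Consistent nonparametric regression.* Annals of Statistics, **5**, 595–645.
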